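# The expected running time of the geometric algorithm for capacitated lot-sizing with constant costs and capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric algorithm of Van den Heuvel and Wagelmans (2003) for capacitated lot-sizing takes $O(T^2)$ time on a horizon of $T$ periods, but it ran in linear time in their tests. We determine its expected running time for constant setup cost $K>0$, holding cost $h>0$, unit production cost and capacity $C$. Suppose that the demands are independent, with arbitrary densities on $[0,C]$ bounded by $\phi/C$. Then the expected running time and the expected number of line segments are both
$$\Theta\Big(T\min\Big\{1+\frac{K}{hC},\ \sqrt T(\log T)^{3/4}\Big\}\Big),$$
with constants that depend only on $\phi$. The proof links the algorithm to the up-right matching problem. Constant costs alone do not give this bound: for all $K$, $h$ and $C$, some demand sequence needs $\Omega(T^2)$ line segments. In the same random model, if $\kappa=K/(hC)\ge2$ and the horizon is long enough, an optimal plan saves $\Theta(hC(\log\kappa)^{3/2}/\kappa)$ per period in expectation over producing full lots only.

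*Keywords:* Capacitated lot-sizing problem; Dynamic programming; Probabilistic analysis; Up-right matching

## 1 Introduction

This paper is about the size of the minimum cost function of the capacitated lot-sizing problem (CLSP). In this problem, known demands for one product must be met without back-logging during $T$ periods. Each period has a production capacity, and the aim is to minimize the sum of setup, production and holding costs.

The CLSP is NP-hard, even in many restricted cases (Bitran and Yanasse (1982)). With constant capacity it can be solved in $O(T^4)$ time (Florian and Klein (1971)) and, for linear holding costs, in $O(T^3)$ time (Van Hoesel and Wagelmans (1996)). Van Vyve (2007) obtains $O(T^2\log T)$ for Wagner–Whitin costs, and Feng et al. (2011) obtain $O(T\log T)$ for a constant capacity model with non-increasing setup costs. Chung and Lin (1988) give an $O(T^2)$ algorithm for the NI/G/NI/ND case, in which setup and production costs are non-increasing and capacities are non-decreasing.

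Chen et al. (1994) proposed to store the minimum cost function as a list of line segments. Van den Heuvel and Wagelmans (2003, 2006) turned this idea into an $O(T^2)$ algorithm for the NI/G/NI/ND case, which we call the geometric algorithm. Their 2003 report gives an instance with strictly decreasing setup costs and no holding costs that needs quadratically many line segments. Its tests, on the other hand, use constant costs, constant capacity and random demands. There the number of line segments grows linearly in $T$, at a rate that rises with the setup cost and falls with the capacity.

We ask what law governs this rate, and how far from linear it can take the algorithm. We allow any independent demands with bounded densities between zero and the capacity, so seasonal patterns are included. Beier and Vöcking (2004) used a model of this kind to count the states of a dynamic program for the knapsack problem. We know of no earlier probabilistic analysis of the geometric algorithm.

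The answer depends on $\kappa=K/(hC)$. The expected number of line segments per period is of order $1+\kappa$, until it saturates at order $\sqrt T(\log T)^{3/4}$. So the expected running time is linear exactly when $\kappa$ is bounded, and its maximum over all constant cost coefficients is $\Theta(T^{3/2}(\log T)^{3/4})$.

The exponent $3/4$ comes from up-right matching. This problem was introduced by Karp et al. (1984) in the analysis of bin packing, and its order of magnitude was found by Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). We use their theorem without proof. It will give the total size of the jumps of a step function that describes the state of the algorithm. Most of our work goes into passing from the total size of the jumps to their number.

Section 2 rewrites the algorithm as a recursion on a circle. Section 3 gives an instance with constant costs that needs quadratic time. Section 4 treats random demands and also derives the saving over full lots. Section 5 concludes.

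## 2 The geometric algorithm for constant costs and capacity

### 2.1 Problem description

Let $d_t$ be the demand in period $t$, with $0<d_t\le C$, and let $D_t=d_1+\dots+d_t$. A constant unit production cost affects neither the optimal plans nor the number of line segments, so we set it to zero. We measure quantities in units of $C$ and costs in units of $hC$. Then $C=h=1$, the setup cost is $\kappa=K/(hC)>0$, and the problem is
$$z^*=\min\Big\{\sum_{t=1}^T\Big(\kappa\,\mathbf 1[x_t>0]+\sum_{s\le t}x_s-D_t\Big):\ 0\le x_t\le1,\ \sum_{s\le t}x_s\ge D_t\text{ for all }t\Big\}.$$

Eliminating the holding costs gives unit production costs $p_t=T-t+1$. The geometric algorithm (Van den Heuvel and Wagelmans (2003), section 4 and appendix B) starts from $F(D_T)=0$. In iteration $t=T,\dots,1$ it extends the minimum cost function $F$ to $X\in[D_{t-1},D_t)$ by
$$F(X)=\kappa+\min\{F(Y)+p_t(Y-X):\ D_t\le Y\le\min(X+1,D_T)\}.\tag{1}$$
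It ends with $z^*=F(0)-\sum_tD_t$.

On $[D_{t-1},D_t)$ the function $F$ consists of line segments of slope $-p_t$. Let $S_t$ be their number. The algorithm stores those that can be reached with the available capacity, that is, those whose left endpoint is at most $t-1$. Let $S$ be the total number of stored line segments, so that $T\le S\le\sum_tS_t$. Iteration $t$ spends constant time on every stored line segment whose left endpoint lies in $[D_t,D_t+1]$.

### 2.2 A recursion on the circle

As is usual for constant capacity, we consider cumulative demands modulo the capacity. Write $\{y\}=y-\lfloor y\rfloor$ and define
$$U_k=\{D_{T-k}-D_T\},\qquad \chi_k(y)=\{-U_k\}-\{y-U_k\}.$$
The function $\chi_k$ has period 1 and slope $-1$, vanishes at the integers, and jumps up by 1 at $U_k$. If $U_k\ne0$, then
$$\chi_k(y)=\mathbf 1[U_k\le y]-y\qquad\text{for }0\le y\le1.\tag{2}$$
Define functions on the real line by
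$$H_0(y)=\kappa\lfloor y\rfloor,\qquad H_n(y)=\max_{z\le y}\big(H_{n-1}(z)+\chi_n(z)\big).\tag{3}$$
For $m<n$ this unfolds to
$$H_n(y)=\max\Big\{H_m(y_m)+\sum_{k=m+1}^n\chi_k(y_k):\ y_m\le\dots\le y_n\le y\Big\}.\tag{4}$$
We call a non-decreasing sequence $\pi=(y_m,\dots,y_n)$ a *path*, and write $v(\pi)$ for its value in (4). The coordinatewise maximum and minimum of two paths are paths, and
$$v(\pi\vee\sigma)+v(\pi\wedge\sigma)=v(\pi)+v(\sigma).\tag{5}$$

**Lemma 1** *(a) $H_n$ is a non-decreasing right-continuous step function with $H_n(y+1)=H_n(y)+\kappa$.*

*(b) For $n\ge1$, the jump of $H_n$ at $y$ is at most the jump of $H_{n-1}+\chi_n$ at $y$. If it is positive, then $H_n(y)=H_{n-1}(y)+\chi_n(y)$.*

*(c) $H_n$ has a positive jump at $U_n$.*

**Proof** By induction, $H_{n-1}+\chi_n$ is right-continuous, decreases between isolated upward jumps, and gains $\kappa$ under a unit shift. Its running maximum therefore has properties (a) and (b). Part (c) is clear for $n=0$. For $n\ge1$, the function $H_{n-1}+\chi_n$ is strictly smaller at any $z<U_n$ than at $U_n$, because either $\chi_n(z)<\chi_n(U_n)$ or $z\le U_n-1$. $\square$

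The next proposition shows that $H_{T-t}$ is the state of the algorithm in iteration $t$. For $t=0,\dots,T$ let $G_t(Y)=F(Y)+p_tY$, and let
$$R_t(Y)=\min\{G_t(Y'):\ D_t\le Y'\le\min(Y,D_T)\}\qquad\text{for }Y\in[D_t,D_t+1).$$

**Proposition 2** *Let $n=T-t$ and*
$$\Phi_t(X)=\sum_{s=t}^TD_s+\sum_{k=1}^n\{-U_k\}-H_n(X-D_T).$$
*Then $R_t=\Phi_t$ on $[D_t,D_t+1)$ and, if $t\ge1$, $G_t=\Phi_t$ on $[D_{t-1},D_t)$.*

**Proof** For $t=T$ both sides of the first identity equal $D_T$. Suppose that this identity holds for some $t\ge1$. For $X\in[D_{t-1},D_t)$, equation (1) and lemma 1(a) give $G_t(X)=\kappa+R_t(X+1)=\Phi_t(X)$, which is the second identity.

Now let $Y\in[D_{t-1},D_{t-1}+1)$. We have $G_{t-1}(Y')=G_t(Y')+Y'$. Because the added term is increasing, the minimum that defines $R_{t-1}(Y)$ is unchanged if $G_t$ is replaced by its running minimum $R_t$ to the right of $D_t$. Hence
$$R_{t-1}(Y)=\min_{D_{t-1}\le Y'\le Y}\big(\Phi_t(Y')+Y'\big).$$
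In this range $Y'=D_{t-1}+\{-U_{n+1}\}-\chi_{n+1}(Y'-D_T)$. By the proof of lemma 1(c), points $z<D_{t-1}-D_T$ can be omitted from the maximum that defines $H_{n+1}(Y-D_T)$. Substitution gives $R_{t-1}(Y)=\Phi_{t-1}(Y)$. $\square$

Taking $t=0$ we obtain
$$z^*=\sum_{k=1}^T\{-U_k\}-H_T(-D_T).\tag{6}$$
Let $N_n$ be the number of jumps of $H_n$ in a half-open interval of length 1. This number depends only on the last $n$ demands, and $S_t$ depends only on $d_t,\dots,d_T$.

**Lemma 3** *We have $S_t\le N_{T-t}$, with equality if $d_t=1$. Moreover, for every $s\ge0$,*
$$1+\sum_{t>s}S_t\ \ge\ \sum_{t>s}d_tN_{T-t}.$$

**Proof** By proposition 2, $S_t-1$ is the number of jumps of $\Phi_t$ in $(D_{t-1},D_t)$. Since $\Phi_t$ also jumps at $D_t$, the first claim follows.

Call a point a breakpoint if it is $D_T$ or the left endpoint of a line segment of $F$. For $X\in[D_{t-1},D_t)$, the interval $(X,X+1]$ contains $N_{T-t}$ jumps of $\Phi_t$. Those up to $D_t$ are breakpoints by the previous paragraph. Beyond $D_t$ they are points where the running minimum of $G_t$ drops. These are also breakpoints, since $G_t$ increases along every line segment to the right of $D_t$. Now integrate the number of breakpoints in $(X,X+1]$ over $X\in[D_s,D_T)$. Each breakpoint beyond $D_s$ contributes at most 1. $\square$

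## 3 A problem with constant costs that requires quadratic running time

We first show that the linear behavior in the tests is not a consequence of constant costs. Let $T\ge4$ and $m=\lfloor T/2\rfloor-1$, choose $\varepsilon>0$ with $T^2\varepsilon<\min(1,\kappa)$, and set
$$d_1=d_2=\tfrac12,\qquad d_t=1\ \ (3\le t\le T-m),\qquad d_t=\varepsilon\ \ (t>T-m).$$

**Theorem 4** *For every $\kappa>0$ this instance has $S\ge m(m+1)/4$.*

**Proof** We have $U_k=1-\varepsilon\min(k,m)$ for $1\le k\le T-2$. Let $m\le n\le2m-1$ and $y\in[U_m,1)$, and consider the paths $(y_0,\dots,y_n)$ that define $H_n(y)$. A path with $y_0<0$ has value at most $-\kappa+T^2\varepsilon<0$, so it is worse than the zero path.

For a path in $[0,1)$ with positive value, let $i\ge1$ be the first index with $y_i\ge U_i$. By (2), the terms before $i$ are at most 0 and the others are at most $1-U_i$. Both bounds are attained by the path that equals 0 before $i$ and $U_i$ from $i$ on. Indices $i>m$ do worse than $i=m$, so
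$$H_n(y)=\varepsilon\max\{i(n+1-i):\ 1\le i\le m,\ U_i\le y\}.$$

The product $i(n+1-i)$ is strictly decreasing over the integers $i>n/2$. Together with lemma 1(c), this shows that $H_n$ jumps at $U_i$ whenever $n/2<i\le m$. Thus $N_n\ge m-n/2$. In iteration $t=T-n$ we have $d_t=1$ and $D_t=t-1$, so $N_n$ line segments are stored. Summing over $n$ gives the result. $\square$

## 4 The algorithm with random demands

### 4.1 The connection with up-right matching

From now on the demands are independent, and each has a density on $[0,1]$ that is bounded by $\phi$. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\phi$. The points $U_k$ form a random walk on the circle $\mathbb R/\mathbb Z$ and are almost surely distinct. For convenience we continue the walk beyond $k=T$ with uniform steps.

We say that an index $i\le n$ is *alive at stage $n$* if $H_n$ jumps at $U_i$. By lemma 1(b), $N_n$ is the number of such indices, and the jump of an index $i\ge1$ is at most 1. Moreover, an index that is alive at stage $n$ has been alive since stage $i$, and $H_n(U_i)$ is attained by a path that stays at $U_i$ from stage $i$ on.

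Define
$$Z(m,n)=\max_{0\le y_{m+1}\le\dots\le y_n\le1}\ \sum_{k=m+1}^n\chi_k(y_k),\qquad Z^0(m,n)=\sup_y\Big|\sum_{k=m+1}^n\chi_k(y)\Big|.$$
By (2), $Z(m,n)$ is the largest amount by which the number of points $(k,U_k)$ under a rising staircase exceeds the area under it. It is subadditive in the set of indices, and one index contributes at most 1. It does not decrease when the range of indices is enlarged, since a path can be extended with zeros and ones.

Let $M_n\le\kappa$ be the total size of the jumps of $H_n$ in the open interval $(0,1)$.

**Proposition 5** *Almost surely $M_n=\min\{\kappa,Z(0,n)\}$ and $N_n\ge M_n$.*

**Proof** Let $\pi=(y_0,\dots,y_n)$ end below 1. The zero path has value 0, so (5) gives
$$v(\pi)=v(\pi\vee0)+v(\pi\wedge0)\le Z(0,n)+H_n(0).$$
Hence $M_n\le Z(0,n)$. If $M_n<\kappa$, then index 0 is alive and $H_n(0)=0$. The maximum defining $Z(0,n)$ is attained below 1, so in this case (4) gives $M_n\ge Z(0,n)$. Finally, each jump in $(0,1)$ is at most 1. $\square$

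Write $g(a)=\sqrt a\,(2+\ln a)^{3/4}$ for $a\ge1$. We will use the following known result. The lower bound is due to Shor (1986), and the upper bound to Leighton and Shor (1989) and Rhee and Talagrand (1988); see also Coffman and Shor (1991).

**Theorem 6** *Choose $a$ independent uniform points in the unit square and give them independent fair signs. A minus point may be matched to a plus point above it and to its right. The expected number of points left unmatched by a maximum matching is $\Theta(g(a))$.*

The points $U_k$ need not be independent or uniform. The next two lemmas deal with this, and are proved in the appendix. For an arc $J$ of the circle, the *trace* of $U_k$ is $U_k$ if $U_k\in J$, and a blank otherwise.

**Lemma 7** *There are constants $\lambda<1$, $\theta>0$, $r\in\mathbb N$ and $\rho\le1/4$, with $1/\rho\in\mathbb N$, for which the following holds.*

*(a) Modulo 1, a sum of $k\ge2$ steps of the walk has a density within $\phi\lambda^{k-2}$ of 1. For $k\ge r$ this density lies in $[1/2,3/2]$.*

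*(b) Condition on $U_0,\dots,U_m$ and fix an arc $J$ of length $\rho$. Split the indices after $m$ into blocks of length $2r$, and call the $r$th index of a block its middle. Then the traces can be generated as follows. Take a random background sequence of traces, variables $\xi_j\in\{0,1\}$ with mean $\theta$, and variables $V_j$ uniform on $J$, all mutually independent. Whenever $\xi_j=1$, overwrite the first $2r-1$ background traces of block $j$, putting $V_j$ in the middle and blanks elsewhere.*

**Lemma 8** *Condition on $U_0,\dots,U_m$ and let $a=n-m\ge1$. Then $\mathbb EZ(m,n)=O(g(a))$ and $\mathbb EZ^0(m,n)=O(\sqrt a)$. Furthermore, there are constants $a_0$ and $\delta>0$ such that*
$$\mathbb P\big(Z(m,n)-Z^0(m,n)\ge\delta g(a)\big)\ge\delta\qquad\text{for }a\ge a_0.$$

### 4.2 The number of jumps

Proposition 5 bounds $N_n$ from below. Section 3 shows that no deterministic converse holds, because there can be many tiny jumps. The next lemma shows that random demands prevent this. The idea is that wherever an old index could survive, there is a fair chance of finding a younger index with a large jump just to its right.

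**Lemma 9** *Let $m<n$ and condition on $U_0,\dots,U_m$. The expected number of indices in $\{m+1,\dots,n\}$ that are alive at stage $n$ is $O(M_m+g(n-m))$.*

**Proof** Fix $x\in\{0,\rho/2,\dots,1-\rho/2\}$ and put $I=(x,x+\rho/2)$ and $J=(x,x+\rho]$. It suffices to count the alive indices $i$ with $U_i\in I$. In this proof we represent each $U_k$ in $(x,x+1]$. Then
$$\chi_k(z')-\chi_k(z)=\mathbf 1[z<U_k\le z']-(z'-z)\qquad\text{for }x\le z\le z'\le x+\rho.\tag{7}$$

*Step 1: confining the paths to the arc.* Let $\tilde H$ equal $H_m$ on $[x,x+\rho/2)$, and continue it as a constant without a further jump. For $y\in[x,x+\rho]$, let $L(y)$ be the largest value of a path $(y_m,\dots,y_n)$ in $[x,y]$, where values are computed with $\tilde H$ in place of $H_m$.

The interval $I$ contains no integer, so $\tilde H$ rises by at most $M_m$. A path in $[x,x+\rho]$ passes an integer at most once. Therefore
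$$L(x+\rho)-L(x)\le M_m+2Z(m,n)+Z^0(m,n).\tag{8}$$

For $m<i\le n$, let $\Delta(y,i)\ge0$ be the loss in the maximum $L(y)$ caused by the extra requirement $y_i=\dots=y_n=y$. It is non-increasing in $i$. By (7), it depends only on which points lie in $(x,y]$ and where, and changing one point changes it by at most 2.

If $i$ is alive at stage $n$ and $U_i\in I$, then $\Delta(U_i,i)=0$. To see this, let $\sigma$ attain $H_n(U_i)$ in (4) and stay at $U_i$ from stage $i$ on, and let $\pi$ attain $L(U_i)$. Since $v(\pi\wedge\sigma)\le v(\sigma)$, equation (5) gives $v(\pi\vee\sigma)\ge v(\pi)$. The path $\pi\vee\sigma$ lies in $[x,U_i]$ and meets the extra requirement.

*Step 2: the probability of being alive.* Let $i\ge m+r$. Form a second walk $U'$ by resampling $U_{i-r+1},\dots,U_{i+r-1}$ conditionally on all other points. It has the same law as $U$. Given $U$, the density of $U'_i$ is at most $(3/2)^2/(1/2)=9/2$, by lemma 7(a).

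Suppose that $i$ is alive for $U'$ and $U_i'=y\in I$. The two walks differ in at most $2r-1$ points, so step 1 gives $\Delta(y,i)\le4r$ for $U$. Hence
$$\mathbb P(i\text{ is alive},\ U_i\in I)\le\frac92\int_I\mathbb P\big(\Delta(y,i)\le4r\big)\,dy.\tag{9}$$

*Step 3: a condition for a large jump.* Let $m<i\le j\le n$ and $x\le y<U_j\le y+\eta\le x+\rho$. Suppose that at least $\Delta(y,i)$ of the points $U_i,\dots,U_{j-1}$ lie in $(y,U_j)$. We claim that $L$ jumps at $U_j$ by at least $1-\eta(n-i+1)$. It suffices to improve any path $\pi$ in $[x,U_j)$ by this amount, using a path in $[x,U_j]$.

If $\pi_j\ge y$, raise $\pi_j,\dots,\pi_n$ to $U_j$. By (7), this gains 1 at index $j$ and loses at most $\eta$ for each raised coordinate.

If $\pi_j<y$, let $\nu$ be the number of indices $k$ with $j<k\le n$ and $U_k\in(y,U_j]$. Replacing $\pi$ by $\pi\wedge y$ changes only coordinates after $j$, so $v(\pi)\le L(y)+\nu$. Now take the best path in $[x,y]$ with $y_i=\dots=y_n=y$, and raise these coordinates to $U_j$. By (7) its value becomes at least
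$$\big(L(y)-\Delta(y,i)\big)+\big(\Delta(y,i)+1+\nu\big)-\eta(n-i+1).$$
This proves the claim.

*Step 4: charging alive indices to younger ones.* For $q=1,2,4,\dots$ let
$$A_q=\{k>m:\ q\le n-k+1<2q\}.$$
Let $W_q$ be the total jump of $L$ at the points $U_j\in J$ with $j\in A_q$. Fix $q$ with $A_{4q}\ne\emptyset$, and put $i_q=n-4q+1$ and $\eta=\rho/(8q)$. For $y\in I$ consider two events:

- $\mathcal E_y$: $\Delta(y,i_q)\le4r$;
- $\mathcal F_y$: at least $4r$ points with index in $A_{2q}$ lie in $(y,y+\eta/2)$, and at least one point with index in $A_q$ lies in $(y+\eta/2,y+\eta)$.

If both occur, then step 3 with $i=i_q$ gives a $j\in A_q$ with $y<U_j<y+\eta$ at which $L$ jumps by at least $1/2$. At most $2W_q$ indices in $A_q$ have such a jump, so
$$\int_I\mathbb P(\mathcal E_y\cap\mathcal F_y)\,dy\le2\eta\,\mathbb EW_q.\tag{10}$$

Generate the traces on $J$ as in lemma 7(b). Call block $j$ *spare* if $\xi_j=1$ and $V_j>y$. Blocks are spare independently, each with probability at least $\theta/2$. By Chernoff's bound, except with probability $O(e^{-cq})$ for a constant $c>0$, each of $A_q$ and $A_{2q}$ contains the middles of at least $\theta q/(8r)$ spare blocks.

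Condition on the background, on all $\xi_j$ and on all $\min(V_j,y)$. This determines $\mathcal E_y$ and the set of spare blocks. The $V_j$ of the spare blocks remain independent and uniform on $(y,x+\rho]$. Each of them falls in a given subinterval of length $\eta/2$ with probability at least $1/(16q)$.

Outside the exceptional event, the two counts in $\mathcal F_y$ therefore dominate independent binomial variables with $\lceil\theta q/(8r)\rceil$ trials and success probability $1/(16q)$. As $q\to\infty$, these converge to Poisson variables with positive mean. So there are constants $q_0$ and $c'>0$ with
$$\mathbb P(\mathcal E_y\cap\mathcal F_y)\ge c'\,\mathbb P(\mathcal E_y)-O(e^{-cq})\qquad\text{for }q\ge q_0.\tag{11}$$

Every $i\in A_{4q}$ satisfies $i\le i_q$, so $\Delta(y,i)\le4r$ implies $\mathcal E_y$. Also $|A_{4q}|\le4q$. By (9)–(11), for $q\ge q_0$ the expected number of alive $i\in A_{4q}$ with $i\ge m+r$ and $U_i\in I$ is
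$$O\big(\mathbb EW_q+qe^{-cq}\big).$$
Summing over $q\ge q_0$ covers all but $O(1)$ indices. Since $\sum_qW_q\le L(x+\rho)-L(x)$, the result follows from (8) and lemma 8. $\square$

It remains to show that indices do not live too long. Let $\ell$ be the smallest integer $\ell\ge a_0$ with $\delta g(\ell)>2\kappa$. Then
$$g(\ell)=\Theta(1+\kappa).\tag{12}$$

**Lemma 10** *Given $U_0,\dots,U_m$, the probability that some index $i\le m$ is alive at stage $m+j\ell$ is at most $(1-\delta)^j$.*

**Proof** Suppose that $i\le m$ is alive at stage $n=m+\ell$, and represent $U_i$ in $[0,1)$. Then
$$H_m(0)+Z(m,n)\le H_n(1)\le\kappa+H_n(U_i)=\kappa+H_m(U_i)+\sum_{k=m+1}^n\chi_k(U_i).$$
The right-hand side is at most $2\kappa+H_m(0)+Z^0(m,n)$. Thus $Z(m,n)-Z^0(m,n)\le2\kappa<\delta g(\ell)$, which has conditional probability at most $1-\delta$ by lemma 8. Apply this to $j$ consecutive stretches of $\ell$ stages. $\square$

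### 4.3 Expected time complexity of the algorithm

The main result now follows from the preceding lemmas.

**Theorem 11** *Let the costs and the capacity be constant, with $K,h>0$. Let the demands be independent with densities on $[0,C]$ bounded by $\phi/C$. For $T\ge2$, both $\mathbb ES$ and the expected running time of the geometric algorithm are*
$$\Theta\Big(T\min\Big\{1+\frac K{hC},\ \sqrt T(\log T)^{3/4}\Big\}\Big),$$
*where the constants depend only on $\phi$.*

**Proof** We first show that
$$\mathbb EN_n=\Theta\big(\min\{1+\kappa,g(n)\}\big)\qquad\text{for }n\ge1.\tag{13}$$
We always have $N_n\ge1$. For $n\ge a_0$, proposition 5 and lemma 8 give $\mathbb EN_n\ge\delta\min\{\kappa,\delta g(n)\}$. This proves the lower bound.

Lemma 9 with $m=0$ gives $\mathbb EN_n=O(g(n))$, because $M_0=0$. For the other upper bound, fix $j\ge0$ and consider the indices $i\ge1$ with $n-(j+1)\ell<i\le n-j\ell$. By lemma 9, the expected number of them that are alive at stage $n-j\ell$ is $O(\kappa+g(\ell))$. Given the walk up to that stage, the probability that any of them is alive at stage $n$ is at most $(1-\delta)^j$. Summing over $j$ and using (12) gives $\mathbb EN_n=O(1+\kappa)$.

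The upper bound on $\mathbb ES$ follows from (13) and lemma 3. For the lower bound, choose a constant $s$ with $\phi^s/s!\le1/2$. The event $D_s\le s-1$ fails only if $\sum_{t\le s}(1-d_t)<1$, which has probability at most $\phi^s/s!$. If it holds, all line segments of the iterations $t>s$ are stored. It is independent of the corresponding $S_t$, and $d_t$ is independent of $N_{T-t}$. So lemma 3 gives
$$\mathbb ES\ge\frac12\Big(\sum_{t>s}\mathbb Ed_t\ \mathbb EN_{T-t}-1\Big).$$
Since $\mathbb Ed_t\ge1/(2\phi)$, the lower bound follows from (13) for large $T$. For bounded $T$ it follows from $S\ge T$.

The running time is $\Omega(S)$. A line segment of iteration $u$ is inspected in iteration $t<u$ only if $d_{t+1}+\dots+d_{u-1}\le1$. This event is independent of $S_u$ and has probability at most $\phi^j/j!$, where $j=u-1-t$. The expected running time is therefore $O(T+e^\phi\sum_u\mathbb ES_u)$, and lemma 3 and (13) complete the proof. $\square$

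The theorem agrees qualitatively with table 1 of Van den Heuvel and Wagelmans (2003). For $T=768$ and $C=700$, for example, that table gives about 0.94, 1.25 and 3.05 line segments per period at $\kappa\approx0.14$, $1.29$ and $5.14$. Those tests allow zero demands and demands above capacity, so they do not literally satisfy our assumptions.

### 4.4 The value of partial lots

The same recursion describes the optimal cost. The *full-lot plan* produces at capacity whenever the stock would otherwise run out, and produces nothing in the other periods. Its cumulative production is $\lceil D_t\rceil$, so its cost is
$$z^{\rm full}=\kappa\lceil D_T\rceil+\sum_{t=1}^T\{-D_t\}.$$
Rules of this type have been studied in stochastic inventory theory (Iwaniec (1979)). The next theorem measures what the rule loses when the demands are known in advance.

**Theorem 12** *Under the assumptions of theorem 11 there is a constant $c_0$, depending only on $\phi$, such that for $\kappa\ge2$ and $T\ge c_0\kappa^2$ we have, in the original units,*
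$$\mathbb E(z^{\rm full}-z^*)=\Theta\Big(hCT\,\frac{(\log\kappa)^{3/2}}{\kappa}\Big).$$

**Proof** We keep $C=h=1$. By lemma 7(a), both $\sum_t\{-D_t\}$ and $\sum_k\{-U_k\}$ have expectation $T/2+O(1)$. By lemma 1(a), $H_T(-D_T)$ is within $\kappa$ of $H_T(0)-\kappa D_T$. Equation (6) gives
$$\mathbb E(z^{\rm full}-z^*)=\mathbb EH_T(0)+O(\kappa).$$
By (12), $\ell=\Theta(\kappa^2/(\log\kappa)^{3/2})$. It is therefore enough to show that $\mathbb EH_T(0)=\Theta(\kappa T/\ell)$ for $T\ge\ell$, and then to take $c_0$ large.

During $\ell$ stages a path can stay at 0 or climb from $-1$ to 0. Hence
$$H_{m+\ell}(0)\ge H_m(0)+\max\{0,Z(m,m+\ell)-\kappa\}.$$
The last term exceeds $\kappa$ with probability at least $\delta$, and $H_n(0)$ is non-decreasing in $n$. So $\mathbb EH_T(0)\ge\delta\kappa\lfloor T/\ell\rfloor$.

For the upper bound, cut the indices into consecutive stretches, ending a stretch as soon as its value of $Z$ exceeds $\kappa-1$. Each stretch then has $Z\le\kappa$. Let $B$ be the number of stretches needed to cover $1,\dots,T$.

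Consider a path with $y_T\le0$ and $\lfloor y_0\rfloor=-w$. Coordinates equal to 0 contribute nothing. The others split into at most $w+B$ runs, each of which lies within one stretch and has constant $\lfloor y_k\rfloor$. The value of the path is thus at most $-\kappa w+\kappa(w+B)$, so $H_T(0)\le\kappa B$.

By lemma 8 and Markov's inequality, there is a positive integer $\ell'=\Omega(\ell)$ such that each stretch, given the earlier ones, has length at least $\ell'$ with probability at least $1/2$. Hence $\mathbb EB\le2\lceil T/\ell'\rceil=O(T/\ell)$. $\square$

## 5 Conclusion

We have found the order of the expected running time of the geometric algorithm for constant costs, constant capacity and independent demands with bounded densities on $[0,C]$. It is linear for bounded $K/(hC)$, grows in proportion to this ratio, and saturates at $T^{3/2}(\log T)^{3/4}$. With arbitrary demands the same cost coefficients allow quadratic time. The link with up-right matching also gives the order of the saving over the full-lot plan when setup costs are high.

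We have not determined the leading constants. Our analysis also does not cover demand distributions with atoms, or time-varying costs and capacities.

## A Proofs of the probabilistic lemmas

The proofs use two standard devices: Doeblin's splitting of a transition law, and symmetrization.

**Proof of lemma 7** (a) Let $f\le\phi$ be a density on the circle. Its integral against a cosine wave is largest when $f=\phi$ on the set of measure $1/\phi$ where the cosine is largest. So its Fourier coefficients at non-zero frequencies have modulus at most $\lambda=(\phi/\pi)\sin(\pi/\phi)<1$. By Parseval's identity their squared moduli sum to at most $\phi$.

For a convolution of $k\ge2$ such densities, apply the Cauchy–Schwarz inequality to two of the factors. The moduli of the coefficients at non-zero frequencies then sum to at most $\phi\lambda^{k-2}$, which bounds the distance of the density from 1. Choose $r\ge3$ with $\phi\lambda^{r-2}\le1/2$.

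(b) Put $\rho=1/\lceil4r\phi^2\rceil$ and $\theta=\rho/24$. Consider $r$ steps of the walk from a given point. A given intermediate point lies in $J$ with probability at most $\phi\rho$, and the remaining steps have a sum with density at most $\phi$. So the density of the endpoint, restricted to walks whose intermediate points avoid $J$, is at least $1/2-r\phi^2\rho\ge1/4$.

Now condition on the last point of every block, which makes the blocks independent. The conditional density of having the middle at a given point of $J$, and the other $2r-2$ interior points outside $J$, is at least
$$\frac{(1/4)^2}{3/2}=\frac1{24}=\frac\theta\rho.$$
The conditional law of the interior traces is therefore a mixture. With weight $\theta$ it is the law of the overwritten block in the statement, and with weight $1-\theta$ it is some residual law. Let the background consist of the traces of the last points of the blocks, together with samples from the residual laws. $\square$

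**Proof of lemma 8** *Independent uniform points.* Let $X_1,\dots,X_a$ be independent and uniform on $[0,1]$, and let $\sigma_k$ be independent fair signs. With maxima taken over paths in $[0,1]$, put
$$\zeta(a)=\mathbb E\max\sum_k\big(\mathbf 1[X_k\le y_k]-y_k\big),\qquad\beta(a)=\mathbb E\max\sum_k\sigma_k\mathbf 1[X_k\le y_k].$$
In theorem 6, half of the unmatched points are minus points on average. By the deficiency form of Hall's theorem, their number is the largest excess of minus over plus points in a set that is closed upwards and to the right. Sort the points by their first coordinate, reflect the second coordinate and reverse the signs. This gives $\beta(a)=\Theta(g(a))$.

Symmetrization gives $\zeta(a)\le2\beta(a)$. Conversely, write
$$\sum_k\sigma_k\mathbf 1[X_k\le y_k]=\sum_k\sigma_k\big(\mathbf 1[X_k\le y_k]-y_k\big)+\sum_k\sigma_ky_k.$$
In the first sum on the right, the terms with $\sigma_k=1$ have expected supremum at most $\zeta(a)$, as $\zeta$ is non-decreasing. The same holds for the terms with $\sigma_k=-1$: reverse their order and replace $X_k,y_k$ by $1-X_k,1-y_k$. The maximum of the last sum is the largest final partial sum of the signs, whose expectation is at most $2\sqrt a$ by Doob's inequality. Thus $\beta(a)\le2\zeta(a)+2\sqrt a$, and so $\zeta(a)=\Theta(g(a))$.

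For independent uniform points the analogue of $Z^0$ is the unnormalized Kolmogorov–Smirnov statistic. Its expectation is $O(\sqrt a)$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

*Upper bounds.* Split the indices into their $r$ residue classes modulo $r$. Along one class the increments of the walk are independent and have density at least $1/2$. Each can therefore be generated by tossing a fair coin and taking a uniform increment on heads.

Condition on the coins. Within a class, let group $j\ge0$ consist of the indices for which the most recent head came exactly $j$ increments earlier. Any two members of a group are separated by a uniform increment, so the points of a group are independent and uniform. Group $j$ has expected size at most $a2^{-j}$, and in expectation only $O(1)$ indices come before the first head. Subadditivity and Jensen's inequality give
$$\mathbb EZ(m,n)=O\Big(1+(2+\ln a)^{3/4}\sum_{j\ge0}\sqrt{a2^{-j}}\Big)=O(g(a)).$$
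The same argument gives $\mathbb EZ^0(m,n)=O(\sqrt a)$.

For the second moment, write $Z_k=Z(m,k)$, with $Z_m=0$. This sequence is non-decreasing, so
$$Z_n^2\le2\sum_{k=m+1}^n(Z_k-Z_{k-1})(Z_n-Z_{k-1})\le2\sum_{k=m+1}^n(Z_k-Z_{k-1})\big(1+Z(k,n)\big).$$
Conditioning the $k$th term on $U_0,\dots,U_k$ gives $\mathbb EZ_n^2=O(g(a))\,\mathbb EZ_n=O(g(a)^2)$.

*Lower bound.* Apply lemma 7(b) with $J=(0,\rho]$, and let $b=\lfloor a/(2r)\rfloor$. Let $z_1\le\dots\le z_b$ be a path in $[0,1]$ that maximizes $\sum_{j\le b}(\mathbf 1[V_j\le\rho z_j]-z_j)$, chosen as a function of the $V_j$ alone. Set $y_k=\rho z_j$ for $k$ in block $j\le b$, and $y_k=1$ afterwards. Each $\chi_k(y_k)$ is determined by $y_k$ and the trace of $U_k$.

Form a second sequence of traces by replacing the $V_j$ with independent copies $V_j'$, and let $\chi'_k$ be the corresponding functions. Then
$$\sum_k\chi_k(y_k)=\sum_k\chi'_k(y_k)+\sum_{j\le b}\xi_j\big(\mathbf 1[V_j\le\rho z_j]-\mathbf 1[V'_j\le\rho z_j]\big).$$
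The last sum has expectation $\theta\zeta(b)$. The second sequence of traces has the same law as the first and is independent of the path. By lemma 7(a), the first sum on the right therefore has expectation $O(1)$.

It follows that $\mathbb EZ(m,n)\ge\theta\zeta(b)-O(1)$. For large $a$, the variable $\max\{0,Z(m,n)-Z^0(m,n)\}$ thus has mean $\Omega(g(a))$ and second moment $O(g(a)^2)$. The Paley–Zygmund inequality completes the proof. $\square$

## References

- R. Beier and B. Vöcking. Random knapsack in expected polynomial time. *Journal of Computer and System Sciences*, 69:306–329, 2004.
- G.R. Bitran and H.H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Science*, 28:1174–1186, 1982.
- H.-D. Chen, D.W. Hearn, and C.-Y. Lee. A new dynamic programming algorithm for the single item capacitated dynamic lot size model. *Journal of Global Optimization*, 4:285–300, 1994.
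- C.S. Chung and C.H.M. Lin. An $O(T^2)$ algorithm for the NI/G/NI/ND capacitated lot size problem. *Management Science*, 34:420–426, 1988.
- E.G. Coffman, Jr. and P.W. Shor. A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound. *SIAM Journal on Discrete Mathematics*, 4:48–57, 1991.
- Y. Feng, S. Chen, A. Kumar, and B. Lin. Solving single-product economic lot-sizing problem with non-increasing setup cost, constant capacity and convex inventory cost in $O(N\log N)$ time. *Computers & Operations Research*, 38:717–722, 2011.
- M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20, 1971.
- K. Iwaniec. An inventory model with full load ordering. *Management Science*, 25:374–384, 1979.
- R.M. Karp, M. Luby, and A. Marchetti-Spaccamela. A probabilistic analysis of multidimensional bin packing problems. In *Proceedings of the 16th ACM Symposium on Theory of Computing*, pages 289–298, 1984.
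- T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.
- W.T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Transactions of the American Mathematical Society*, 307:109–125, 1988.
- P.W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6:179–200, 1986.
- W. van den Heuvel and A.P.M. Wagelmans. A geometric algorithm to solve the NI/G/NI/ND capacitated lot-sizing problem in $O(T^2)$ time. ERIM Report ERS-2003-066-LIS, Erasmus University Rotterdam, 2003.
- W. van den Heuvel and A.P.M. Wagelmans. An efficient dynamic programming algorithm for a special case of the capacitated lot-sizing problem. *Computers & Operations Research*, 33:3583–3599, 2006.
- C.P.M. van Hoesel and A.P.M. Wagelmans. An $O(T^3)$ algorithm for the economic lot-sizing problem with constant capacities. *Management Science*, 42:142–150, 1996.
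- M. Van Vyve. Algorithms for single-item lot-sizing problems with constant batch size. *Mathematics of Operations Research*, 32:594–613, 2007.
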